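# Gray-box Learning of Mealy Machines: Component Hypotheses Are No Better Than Enumeration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case query complexity of *gray-box learning*, in which an unknown Mealy machine $B$ with $n$ states and $k$ inputs can be queried only through its composition with a known machine $A$. If each hypothesis is the composition of $A$ with a small candidate for $B$, as in the algorithm of Abel and Reineke, then $n^{(k-1-o(1))n}$ queries are needed. This is essentially the number of all $n$-state machines. The bound holds for an $A$ of polynomial size, even if candidates may have $2^n$ states. The same construction shows that minimal separating DFAs cannot be learned with polynomially many membership and validity queries, which answers a question of Laumen, Snel, and Vaandrager.

If hypotheses may instead be arbitrary machines of polynomial size, the complexity drops to $\Theta(n^2\log n)$, with no dependence on $|A|$. For networks of any topology it is $\Theta(hn^2\log n)$, where $h$ measures how much of the state of the known part is hidden from the outside.

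## 1 Introduction

Active learning builds a model of a system from output queries, which run the system on an input, and equivalence queries, which test a hypothesis. Angluin's $L^*$ algorithm [2] needs a number of queries that is polynomial in the size of the whole system. When most of the system is already known, one would like to pay only for the part that is not.

Abel and Reineke [1] studied this problem for a known machine $A$ whose outputs are fed to an unknown machine $B$. Their algorithm searches for minimum-size candidates for $B$ and performs at most $|B|$ equivalence queries. They left open how many output queries are needed, and how to handle other topologies.

The first question has a counterpart for teachers that may answer "don't care". There, the best known bounds for finding a minimal automaton amount to trying all automata of that size [17, 18]. Laumen, Snel, and Vaandrager [17] recently asked whether polynomially many queries suffice. The associated minimization problems are NP-hard, but that does not limit a learner that is charged only for queries.

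In this paper, we answer these three questions. The deciding factor in gray-box learning is whether a hypothesis must come from a small candidate for the component.

- **Component hypotheses.** With candidates of at most $s$ states, the query complexity is essentially the number of $n$-state machines divided by $\log s$ (Theorem 2). Hence the algorithm of [1] performs $n^{(k-1-o(1))n}$ output queries on some systems that $L^*$ learns in polynomial time. For minimum-size candidates, one fixed six-state machine $A$ already forces exponentially many queries (Theorem 1).
- **Incomplete teachers.** Learning a minimal separating DFA takes $n^{(k-1-o(1))n}$ queries, with no restriction on the hypotheses, even for languages that have DFAs of polynomial size (Theorem 3).
- **System hypotheses.** With arbitrary hypotheses of polynomial size, a minimum-size component can be learned in any network with $O(hn^2\log n)$ queries, and this is optimal (Theorems 4 and 5). Here $h=1$ whenever the outputs of $B$ are visible, even in the presence of feedback.

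All lower bounds are unconditional.

## 2 Problem statement

We begin with notation, which largely follows [1], and then separate the two kinds of hypotheses.

### 2.1 Basic notions

A Mealy machine $M=(Q,I,O,\delta,q_r)$ has a total transition function $\delta:Q\times I\to Q\times O$ and initial state $q_r$. We write $|M|$ for $|Q|$ and $M(x)$ for the output sequence on input $x$. Let $tr(M)=\{M(x)\mid x\in I^*\}$ and $[T]=\{1,\dots,T\}$. Logarithms are to base 2, and DFAs are complete.

**Definition 1 (Serial Composition, Right-equivalence).** *The serial composition $A\triangleright B$ is the product machine that maps $x$ to $B(A(x))$. Machines $B$ and $B'$ are right-equivalent in the context of $A$ if they agree on $tr(A)$.*

We will specify $A$ by a labeled graph with a start state, in which every state has between 1 and $c$ outgoing edges. Such a graph yields a Mealy machine with $c$ inputs: the input selects an edge, and the output is its label. Then $tr(A)$ consists of the labels of the paths from the start state.

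The alphabet sizes $k=|I_B|\ge2$ and $p=|O_B|\ge2$ are treated as constants. Let $N(n)$ be the number of inequivalent machines with at most $n$ states over these alphabets. A machine with $j$ reachable states has $(j-1)!$ distinct numberings that fix the initial state. Thus
$$N(n)\le\sum_{j\le n}\frac{(jp)^{kj}}{(j-1)!}\le n^{(k-1)n}\,2^{O(n)}.$$
Lemma 2 below gives a matching lower bound, so $N(n)=n^{(k-1+o(1))n}$.

### 2.2 The gray-box learning problem

The learner knows $A$ and has to return a machine that is right-equivalent to $B$. Let $C=A\triangleright B$. An *output query* for $x$ returns $C(x)$. An *equivalence query* for a machine $H$ returns either "yes" or a counterexample $x$ with $H(x)\ne C(x)$, together with $C(x)$.

**Definition 2 (Hypotheses).** *A component hypothesis of size $s$ is a machine $A\triangleright B'$ with $|B'|\le s$. A system hypothesis is any Mealy machine over the alphabets of $C$.*

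We count queries of both kinds and do not charge for computation. In the lower bounds, the learner is told a bound $n\ge|B|$. Except in Theorem 5, it may also be randomized. We say that it *needs* $q$ queries if, when limited to fewer, it succeeds with probability below $1/2$ for some instance and some teacher.

## 3 Preliminaries

This section provides two tools: an adversary argument, and a family of machines that can be programmed through their inputs.

### 3.1 Decoys

The adversary argument is a variant of approximate fingerprints and certificates [3, 10, 11].

**Definition 3 (Decoy).** *Let $(B_z)_{z\in Z}$ be a finite family of machines with at most $s$ states each. A function $f:tr(A)\to O_B^*$ is an $(s,\Lambda)$-decoy if*

1. *for each $w\in tr(A)$, the set $E(w)=\{z\mid B_z(w)\ne f(w)\}$ has at most $\Lambda$ elements, and*
2. *no machine with at most $s$ states agrees with $f$ on all of $tr(A)$.*

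**Lemma 1.** *If there is an $(s,\Lambda)$-decoy, every learner with component hypotheses of size $s$ needs $|Z|/(2\Lambda)-1$ queries.*

*Proof.* For each $B'$ with $|B'|\le s$, fix a shortest input $x_{B'}$ on which $A\triangleright B'$ differs from $x\mapsto f(A(x))$. The teacher returns $x_{B'}$ whenever it is a true counterexample.

Fix the coins of a learner that performs at most $q$ queries. Consider the imaginary run, cut off after $q$ queries, in which all outputs are given by $f(A(x))$ and each hypothesis $A\triangleright B'$ is rejected with $x_{B'}$. It involves at most $q$ inputs $x$. If $z$ lies in none of the sets $E(A(x))$, the real run for $B_z$ is the same. So for all but $q\Lambda$ values of $z$, the learner returns one and the same machine.

Suppose this machine is right-equivalent to $B_{z_0}$. By condition 2, $z_0\in E(w)$ for some $w$. Every $z$ for which the machine is correct then lies in $E(w)$ as well. Hence the learner succeeds for at most $(q+1)\Lambda$ values of $z$. Averaging over the coins, it succeeds with probability at most $(q+1)\Lambda/|Z|$ for some $z$. ∎

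### 3.2 Programmable machines

An $n$-state machine carries about $(k-1)n\log n$ bits of information. We now show that almost all of them can be made available to a program that is supplied as input.

**Lemma 2.** *Let $n$ be large, and let $W$ be a set with $|W|\le n/20$, a chosen initial element, and a subset $F$. For some*
$$d\ge(k-1-o(1))\,(n-10|W|)\log n$$
*there are machines $B_z$, $z\in\{0,1\}^d$, with at most $n$ states, inputs $\{0,\dots,k-1\}$, and outputs $\{0,1\}$. Their states include $W$, they start in its initial element, and the following words exist independently of $z$.*

- *(a) For each $j\in[d]$ and all maps $\varphi_0,\varphi_1:W\to W$, an* instruction *of length $n^{O(1)}$ that takes each $v\in W$ to $\varphi_{z_j}(v)$ and outputs only zeros.*
- *(b) A word* emit *that fixes each $v\in W$, and outputs $001$ if $v\in F$ and $000$ otherwise.*
- *(c) Two* no-ops *of length $O(n)$, neither a prefix of the other, that fix each $v\in W$ and output only zeros.*

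*Moreover, reading zeros from a state in $W$ produces only zeros.*

*Proof.* Let $\beta=\lfloor\log(n/\log n)\rfloor$. The machine has a register with values in the disjoint union
$$U=\{*\}\cup\{0,1\}^\beta\cup W\cup W',$$
where $W'$ is a copy of $W$. Put $\mu=|U|$, $R=n-5\mu$, and $d=(k-1)R\beta$. Since $R=n-10|W|-O(n/\log n)$, this $d$ is as claimed. We view $z$ as a table with entries $z(i,a)\in\{0,1\}^\beta$ for $0\le i<R$ and $0<a<k$.

Let $\sigma_1$ be a cyclic permutation of $U$. Let $\sigma_2$ swap two neighbors on the cycle, and let $\sigma_3$ send one of them to the other while fixing everything else. Each permutation of $U$ is a product of $O(\mu^3)$ factors $\sigma_1,\sigma_2$. Each map $U\to U$ consists of at most $\mu$ conjugates of $\sigma_3$ followed by a permutation. So each map is a product of $\mu^{O(1)}$ generators.

The machine parses its input into the following commands.

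| Command | Effect |
|---|---|
| $00$, $01$, $100$ | apply $\sigma_1$, $\sigma_2$, $\sigma_3$, respectively |
| $101$ (*emit*) | output 1 in the last step iff the register is in $F$ |
| $11\,0^i a$, with $i<R$ and $a\ne0$ | if the register is $*$, replace it by $z(i,a)$ |

All other outputs are 0. Parsing uses the states $(u,\pi)$ with $u\in U$ and $\pi\in\{\epsilon,0,1,10,11\}$, where $(u,\epsilon)$ is identified with $u$. For $u\ne *$, the state $(u,11)$ loops on 0 and returns to $u$ on any other letter. The state $(*,11)$ is the first of a chain $c_0,\dots,c_{R-1}$. The letter 0 advances along the chain, and a letter $a\ne0$ leads from $c_i$ to $z(i,a)$. The remaining transitions are arbitrary. There are $5\mu+R-1<n$ states.

For (a), do the following for each $v\in W$ in turn, leaving all unmentioned values fixed.

1. Map $v$ to $*$.
2. Look up the entry that contains the bit $z_j$.
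3. Map each $u\in\{0,1\}^\beta$ to the copy of $\varphi_c(v)$ in $W'$, where $c$ is the bit of $u$ in the position of $z_j$.

Only the pass for the original register value has any effect. Finally, map $W'$ back to $W$.

Part (b) and the last claim hold by construction. For (c), take $0101$ and $0^{2\mu}$. ∎

A *program* is a concatenation of words of these three kinds. By prefixing logarithmically many no-ops as a tag, we can ensure that no program in a given list is a prefix of another.

## 4 Component hypotheses

Our decoys rest on the following game. In each round, a machine sees a bit vector $x$ and then an index $i$. It is promised that $x_i$ has the same value $b$ in all rounds, and at the end it must report $b$.

A machine with very little memory can guess the index in advance and store that one bit. It finds $b$ as soon as one guess is right. On any fixed input with enough rounds, almost every sequence of guesses therefore succeeds. However, each fixed small machine confuses two vectors in every round, and an adversary can always ask for a position where they differ.

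### 4.1 A fixed left machine

We first apply this idea with vectors of length two.

**Theorem 1.** *There is a six-state machine $A$ such that, for every $r\ge1$ and $n=3r+2$, learning an $n$-state machine $B$ with component hypotheses of size $n$ needs $2^{r-1}-1$ queries. The alphabets do not depend on $n$.*

*Proof.* The inputs of $B$ are the *digits* $0,1,2$, the letter "?", and the *pairs* $(i,x)\in\{1,2\}\times\{0,1\}^2$. The graph of $A$ has the states *start*, *free*, and $(b,i)$ for $b\in\{0,1\}$ and $i\in\{1,2\}$. Its edges are:

- from $(b,i)$ to $(b,i')$ with label $(i,x)$, whenever $x_{i'}=b$;
- from *start* to $(b,i')$ with label $(1,x)$, whenever $x_{i'}=b$;
- from every state to *free* with any digit as label;
- from *free* to itself with label "?".

For $z\in\{1,2\}^r$, the machine $B_z$ counts steps and holds a value $v\in\{0,1,2\}$, initially 0. In step $j\le r+1$, a digit overwrites $v$, and "?" leaves it unchanged. A pair $(i,x)$ sets $v$ to 2 if $v=2$, or if $v=1$ and $i=z_{j-1}$. Otherwise the pair sets $v$ to $x_{z_j}$, or to 0 if $j=r+1$.

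In step $r+1$, the output is a marked copy $\bar v$ of the new value. In earlier steps, the output on "?" is $v$. All other outputs are 0. With one sink for the time after step $r+1$, this takes $3r+2$ states.

Suppose $w\in tr(A)$ begins with $r+1$ pairs $(i_0,x^1)\cdots(i_r,x^{r+1})$. Then the bits $x^j_{i_j}$, $j\in[r]$, have a common value $b$. In step $r+1$, $B_z$ outputs $\bar2$ if $b=1$ and $z_j=i_j$ for some $j$. Otherwise it outputs $\bar0$. Define $f(w)$ to have $\overline{2b}$ in this step and zeros elsewhere. At most one $z$ disagrees.

Any other word of $tr(A)$ either consists of at most $r$ pairs, or has a digit among its first $r+1$ letters and no pair after that digit. On such a word all $B_z$ agree, and we let $f$ be their common output.

Now suppose that $B'$ has at most $3r+2$ states and agrees with $f$. Every word of $tr(A)$ can be extended by zeros. The position of the marked output then shows that words of different lengths in $\{0,\dots,r+1\}$ reach different states. For $j\in[r]$, the three words $0^{j-1}c$, with $c$ a digit, are distinguished by "?". By counting, the words of length $j$ in $tr(A)$ reach exactly three states.

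We build two paths of $A$ whose labels lead $B'$ to the same state. Assume that after fewer than $r$ steps they end in $(0,i)$ and $(1,i)$, or both in *start* with $i=1$. Each of the four letters $(i,x)$ extends at least one path. So two of them, $(i,x)$ and $(i,x')$, lead $B'$ to the same state. After swapping them if necessary, there is an $i'$ with $x_{i'}=0$ and $x'_{i'}=1$. Extend the paths by these letters to $(0,i')$ and $(1,i')$.

After $r$ steps, both paths can be extended by the same pair, with vector $(0,1)$. On this letter $B'$ gives equal outputs, whereas $f$ gives $\bar0$ and $\bar2$. This is a contradiction. So $f$ is an $(n,1)$-decoy, and Lemma 1 applies. ∎

The composition has at most $6n$ states, so black-box learning is polynomial. For a fixed $A$, the form $2^{\Omega(n)}$ of the bound is best possible, since the inputs of length below $2|A|n$ determine $C$.

### 4.2 The general construction

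To handle much larger hypotheses, we use vectors of length $T$. The machine $A$ now counts the rounds, and $B_z$ derives its guesses by hashing $z$.

**Lemma 3.** *Let $d,T\ge2$, and put $\Lambda=\lceil T\ln 4T\rceil$, $r=d\Lambda+1$, and $e=\lceil\log(2\Lambda^2)\rceil$. There are functions $\psi_1,\dots,\psi_r:\{0,1\}^d\to[T]$, each depending only on $e$ parities of its argument, with the following property. For all $i_1,\dots,i_r\in[T]$, fewer than $\Lambda$ vectors $z$ satisfy $\psi_\rho(z)\ne i_\rho$ for every $\rho$.*

*Proof.* Let $\psi$ be a uniformly random linear map $\mathbb F_2^d\to\mathbb F_2^e$ followed by a uniformly random function $\mathbb F_2^e\to[T]$. Fix a set $Y$ of $\Lambda$ vectors. The linear map fails to be injective on $Y$ with probability at most $\binom\Lambda2 2^{-e}\le1/4$. If it is injective, then $\psi(Y)\ne[T]$ with probability at most $T(1-1/T)^\Lambda\le1/4$.

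Take $r$ independent copies of $\psi$. The probability that none maps $Y$ onto $[T]$ is at most $2^{-r}$, and there are at most $2^{d\Lambda}$ sets $Y$. So for some choice, every $Y$ is mapped onto $[T]$ by some $\psi_\rho$. In particular, every $Y$ contains a $z$ with $\psi_\rho(z)=i_\rho$ for some $\rho$. ∎

Apply Lemma 2 with $W=\{0,1\}^5$, so that $d=(k-1-o(1))n\log n$. The five bits are a memory bit $a$, a result bit $o$, and three scratch bits. All are initially 0, and $F$ is given by $o=1$.

A program can test whether $\psi_\rho(z)=i$, because this condition is a disjunction of at most $2^e$ conjunctions of $e$ parity equations. One scratch bit accumulates the current parity, one the current conjunction, and one the disjunction. The test takes $O(2^eed)$ instructions. Hence there are programs of length $(nT)^{O(1)}$ with the effects
$$\begin{aligned}
store(\rho,j,c)&:\quad\text{if }\psi_\rho(z)=j\text{ then }a:=c,\\
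copy(\rho,i)&:\quad\text{if }\psi_\rho(z)=i\text{ then }o:=a.
\end{aligned}$$
We tag them so that none is a prefix of another. For $x\in\{0,1\}^T$, let
$$round(\rho,x,i)=store(\rho,1,x_1)\cdots store(\rho,T,x_T)\;copy(\rho,i).$$

**Definition 4 (Promise Languages).** *For $b\in\{0,1\}$, the language $D_b$ consists of all words*
$$round(1,x^1,i_1)\cdots round(r,x^r,i_r)\;emit$$
*such that $x^\rho_{i_\rho}=b$ for every $\rho$.*

Because of the tags, $D_0$ and $D_1$ are disjoint, and $D=D_0\cup D_1$ is prefix-free.

**Lemma 4.**

- *(a) On a word of $D_0$, every $B_z$ outputs only zeros. On a word of $D_1$, all outputs before the last are 0, and the last is 1 for all but fewer than $\Lambda$ values of $z$.*
- *(b) For every Mealy machine or DFA with fewer than $2^T$ states, there are $w_0\in D_0$ and $w_1\in D_1$ on which it is in the same state before the final* emit.
- *(c) There is a machine $A$ with six inputs and $(nT)^{O(1)}$ states for which $tr(A)$ is the set of prefixes of $D\,0^*$.*
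- *(d) $D_0$ and $D_1$ have DFAs with $2^T(nT)^{O(1)}$ states.*

*Proof.* (a) On a word of $D_b$, round $\rho$ sets $a$ to the bit of $x^\rho$ in position $\psi_\rho(z)$. It then sets $o$ to $b$ if $\psi_\rho(z)=i_\rho$, and leaves $o$ unchanged otherwise. The claim follows from Lemma 3.

(b) We build both words round by round, keeping the state the same. Among the $2^T$ sequences of stores for round $\rho$, two lead from the current state to the same state. Let $x\ne x'$ be their vectors. After swapping them if necessary, $x_i=0$ and $x'_i=1$ for some $i$. Append $round(\rho,x,i)$ to $w_0$ and $round(\rho,x',i)$ to $w_1$.

(c) A state of the graph records $b$, the current program, the position in it, and the index $i$ of the current round if one has been chosen. On starting the $j$-th store of a round, there are at most three options: take $x_j=0$, take $x_j=1$, or take $x_j=b$ and fix $i=j$. The third option exists only while no index has been chosen, and it is then forced if $j=T$. The very first edge also chooses $b$, which gives at most six edges. After *emit*, the graph loops on 0.

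(d) The tags allow deterministic parsing. The DFA stores the vector of the current round and checks $x_i=b$ when it recognizes $copy(\rho,i)$. ∎

### 4.3 The number of queries

For $s\ge n$, let $q(n,s)$ be the least number such that, for every $A$, some deterministic learner with component hypotheses of size $s$ learns every $B$ with $|B|\le n$ in that many queries.

**Theorem 2.** *As $n\to\infty$, uniformly in $s\ge n$,*
$$\frac{N(n)^{1-o(1)}}{\log s}-1\;\le\;q(n,s)\;\le\;\frac{N(n)^{1+o(1)}}{\log s}+O(n\log n).$$
*The lower bound also holds for randomized learners, and it is attained by a machine $A$ with $(n\log s)^{O(1)}$ states.*

*Proof.* For the lower bound, let $T=\lfloor\log s\rfloor+1$, and take $A$ from Lemma 4(c). Let $f$ output 1 at the position where a word of $D_1$ is completed, and 0 everywhere else. By Lemma 4(a) and (b), $f$ is an $(s,\Lambda)$-decoy. So $2^d/(2\Lambda)-1$ queries are needed, where $2^d=N(n)^{1-o(1)}$. If $T\le2^d$, then $\Lambda=O(d\log s)$, which gives the bound. If $T>2^d$, the bound is trivial.

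For the upper bound, let $t=\lfloor\log s/\log n\rfloor\ge1$. Maintain the set $V$ of inequivalent machines with at most $n$ states that are consistent with all answers. Choose $\min(t,|V|)$ of them, and let $B'$ run these in parallel and output a most frequent symbol in each step. Then $|B'|\le s$.

A counterexample to $A\triangleright B'$ eliminates at least a fraction $1/p$ of the chosen machines. So there are at most $pN(n)/t$ counterexamples while $|V|>t$, and $O(\log N(n))$ afterwards. ∎

For $s=2^n$, the machine $A$ and the words of $D$ have polynomial size, and the lower bound is $n^{(k-1-o(1))n}$. A polynomial bound for all $A$ is possible only with candidates of doubly exponential size.

The algorithm of [1] and its variant from Section 5.4 of that paper use minimum-size candidates and polynomially many equivalence queries. We obtain the following.

**Corollary 1.** *In the worst case, both algorithms perform $n^{(k-1-o(1))n}$ output queries for an $A$ of size polynomial in $n$, and $2^{\Omega(n)}$ output queries for a fixed $A$ with six states.*

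### 4.4 Incomplete teachers

A DFA *separates* disjoint languages $L_1$ and $L_2$ if it accepts all of $L_1$ and none of $L_2$. In the model of [17, 18, 20], a *membership query* reports whether a word is in $L_1$, in $L_2$, or in neither. A *validity query* confirms that a DFA separates the languages, or returns a misclassified word of $L_1\cup L_2$. The goal is a minimal separating DFA. Some bound on the size of the result is essential, since otherwise one could simply run $L^*$ for $L_1$.

In this model, large hypotheses do not help at all.

**Theorem 3.** *Fix $c\ge1$. For all large $n$, there is a family of pairs $(L_1,L_2)$ of finite languages over $k$ letters such that*

- *each language has a DFA with $n^{O(c)}$ states,*
- *each pair is separated by a DFA with at most $n$ states, and*
- *finding a separating DFA with at most $n^c$ states needs $n^{(k-1-o(1))n}$ membership and validity queries, even if the queried DFAs are arbitrarily large.*

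*Proof.* Use Section 4.2 with $T=\lfloor c\log n\rfloor+1$. View $B_z$ as a DFA with accepting set $F$. Let $L_1^z$ be the set of words of $D_1$ that it accepts, and let $L_2=D_0$. By Lemma 4(a), $B_z$ separates these languages. The bounds on their DFAs follow from Lemma 4(d) and a product construction.

Fix a teacher for the pair $(D_1,D_0)$. The teacher for $(L_1^z,D_0)$ gives the same answer as this one whenever that answer is correct. An answer "yes" is always correct, since $L_1^z\subseteq D_1$. Any other answer concerns a single word $w$, and it is correct unless $w\in D_1\setminus L_1^z$. This happens for fewer than $\Lambda$ values of $z$.

Fix the coins of a learner with $q$ queries. For all but $q\Lambda$ values of $z$, it has the same run and returns the same DFA. If this DFA has at most $n^c<2^T$ states, it misclassifies a word of $D$ by Lemma 4(b). It therefore separates $L_1^z$ and $D_0$ for fewer than $\Lambda$ values of $z$. As in Lemma 1, $2^d/(2\Lambda)-1$ queries are needed, and $\Lambda=O(\log n\log\log n)$. ∎

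The exponent matches the upper bound of $n^{(k-1+o(1))n}$ validity queries in [17, Theorem 1].

## 5 System hypotheses

The decoy in Theorem 2 has no small right machine, but the system $x\mapsto f(A(x))$ is small, because $A$ knows $b$. A learner that may submit this system forces the teacher to reveal one of the rare disagreements. We now show that such a hypothesis is available in every network.

### 5.1 Networks

**Definition 5 (Context).** *A context is a tuple $K=(Q,I,O,\iota,\delta,q_r)$ with $\iota:Q\times I\to I_B$ and $\delta:Q\times I\times O_B\to Q\times O$. The system $K[B]$ works as follows. On input $a$ in state $q$ of $K$, the machine $B$ reads $\iota(q,a)$ and outputs some $y$. Then $\delta(q,a,y)$ gives the next state of $K$ and the external output.*

This covers every synchronous network with one unknown component whose input does not depend on its own output in the same step. The learner knows $K$, queries $C=K[B]$, and must find a $B'$ for which $K[B']$ is equivalent to $C$. We write $|K|=|Q|$.

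**Definition 6 (Hidden Width).** *A partition of $Q$ is trackable if the following holds for all $q,q'$ in the same class and all $a,y,y'$: if $\delta(q,a,y)$ and $\delta(q',a,y')$ have the same output, their states lie in the same class. The hidden width of $K$ is the least $h$ for which some trackable partition has classes of size at most $h$.*

By induction, the external inputs and outputs determine the class of the current state of $K$. The hidden width is 1 for serial compositions, and more generally whenever the external output reveals the output of $B$. It is at most $|A_2|$ for $A_1\triangleright B\triangleright A_2$, and it is always at most $|K|$.

**Lemma 5.** *Let $K$ have hidden width $h$, and let $V$ be a finite non-empty set of machines with at most $\nu$ states each. Let $\eta=1/(4h\nu)$ and $1\le\ell\le\infty$. Suppose that for each input $x$ with $|x|\le\ell$ there is a sequence $g(x)$ such that $K[B'](x)=g(x)$ for at least $(1-\eta)|V|$ machines $B'\in V$. Then some Mealy machine with fewer than $2|K|\nu$ states agrees with $g$ on all these inputs.*

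*Proof.* All words in this proof have length at most $\ell$. Since $\eta<1/2$, some machine agrees with $g$ on both $x$ and $xa$, so $g(x)$ is a prefix of $g(xa)$. Write $g_L(x)$ for the last symbol of $g(x)$.

Call $u$ and $u'$ *separated* if $g_L(uv)\ne g_L(u'v)$ for some non-empty $v$ with $|uv|,|u'v|\le\ell$. Let $S$ be the set of words that are separated from all earlier words in length-lexicographic order. Then $\epsilon\in S$, and all words of $S$ are shorter than $\ell$.

We first bound $|S|$. Fix a trackable partition with classes of size at most $h$. For each $u$, all machines that agree with $g$ on $u$ lead $K$ into one class $P(u)$. Suppose that $2J$ words of $S$ have the same class $P$, where $J=|P|\nu$. Fix a separating suffix $v$ for each pair $\{u,u'\}$ of them. Say that $B'$ *fails* the pair if $K[B']$ disagrees with $g$ on $uv$ or on $u'v$.

Every $B'\in V$ fails at least $J$ pairs. Indeed, if it disagrees with $g$ on one of the $2J$ words, it fails all $2J-1$ pairs containing that word. Otherwise, the $2J$ words lead $K[B']$ into at most $J$ states. Then at least $J$ pairs reach equal states, and $B'$ fails each of them.

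There are $J(2J-1)$ pairs, so some pair is failed by at least a fraction $1/(2J-1)$ of $V$. On one of its two words $uv$ and $u'v$, a fraction of at least $1/(4J-2)>\eta$ disagrees with $g$. This is a contradiction. Summing over the classes gives $|S|<2|K|\nu$.

The machine is obtained as in [12]. Write $u\preceq w$ if $|u|\le|w|$ and the two words are not separated. This relation is transitive. Also, $u\preceq w$ and $|w|<\ell$ imply $ua\preceq wa$ and $g_L(ua)=g_L(wa)$. By induction along the order, each $w$ has a representative $rep(w)\in S$ with $rep(w)\preceq w$.

Take $S$ as the set of states, $\epsilon$ as the initial state, and $\delta(u,a)=(rep(ua),g_L(ua))$. By induction on $|w|$, the state $u$ reached on $w$ satisfies $u\preceq w$. Hence all outputs agree with $g$. ∎

### 5.2 Inference algorithm

Algorithm 1 performs output queries until the remaining candidates are almost unanimous on every short input. It then submits their common opinion, which need not have the form $K[B']$ for any small $B'$.

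**Algorithm 1: Learning with system hypotheses**

```
Input: Context K of hidden width h, OutputQuery OQ, EquivalenceQuery EQ
begin
    ℓ ← 1
    for ν = 1, 2, 4, ... do
        V ← all machines with at most ν states, up to equivalence
        η ← 1/(4hν)
        while V ≠ ∅ do
            if for some x with |x| ≤ ℓ no value K[B'](x)
               is shared by at least (1−η)|V| machines B' ∈ V then
                y ← OQ(x)
            else
                H ← machine from Lemma 5
                if EQ(H) = yes then
                    return a smallest B' with K[B'] equivalent to H
                (x, y) ← the counterexample and its output
                if |x| > ℓ then ℓ ← 2|x|
            V ← { B' ∈ V | K[B'](x) = y }
```

**Theorem 4.** *Let $n=|B|$, and let counterexamples have length at most $\lambda\ge1$. Without knowing $n$, Algorithm 1 returns a correct machine of minimum size after $O(hn^2\log n)$ output queries and $O(n+\log\lambda)$ equivalence queries. Its hypotheses have fewer than $4|K|n$ states, and its output queries have length at most $2\lambda$.*

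*Proof.* Once $\nu\ge n$, the set $V$ always contains a machine equivalent to $B$. So only stages with $\nu<2n$ occur, and Lemma 5 bounds the size of the hypotheses.

An output query leaves fewer than $(1-\eta)|V|$ candidates. A stage therefore has at most $1+4h\nu\ln N(\nu)$ output queries.

A counterexample of length at most $\ell$ contradicts $g$ and leaves at most $\eta|V|$ candidates. A stage has at most $1+\log N(\nu)/\log(4\nu)=O(\nu)$ such counterexamples. Every longer counterexample at least doubles $\ell$, and $\ell\le2\lambda$ throughout.

Summing over the stages gives the bounds. The last stage cannot end with $V=\emptyset$, so it ends with a successful equivalence query. The result is then correct and minimal by construction. ∎

Starting with $\ell=\infty$ removes the term $\log\lambda$, at the price of longer output queries. The test in the loop remains decidable, using the product of the machines $K[B']$ with $B'\in V$. The total number of queries is then $O(hn^2\log n)$, independently of $|K|$ and $\lambda$.

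### 5.3 Optimality

For a matching lower bound, we let the system test two vectors for equality by comparing secret fingerprints.

Let $\Gamma$ be an abelian group of order $m$, and let $t\ge2$ be a constant. A *table* is a map $\tau:[t]\times[m]\to\Gamma$. It assigns to $x\in[m]^t$ the fingerprint $\tau(x)=\sum_i\tau(i,x_i)$. It *splits* a pair $(x,y)$ if $\tau(x)\ne\tau(y)$.

**Lemma 6.** *Let $m$ be large in terms of $t$, and let $q=\lfloor m\log m\rfloor$. There is a list of $m^4$ tables such that, for every set of at most $q$ pairs of distinct vectors, some table in the list splits all of them.*

*Proof.* For $x\ne y$, the difference $\tau(x)-\tau(y)$ is a non-zero linear form in at most $2t$ entries of $\tau$, with coefficients $\pm1$.

In any non-empty set of at most $q$ such forms, some entry occurs in at least one and at most $m/2$ forms. Otherwise at most $2tq/(m/2)\le4t\log m$ entries would occur at all. These entries support at most $(8t\log m+1)^{2t}\le m/2$ forms, a contradiction.

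Put such an entry last, delete the forms containing it, and repeat. This orders the entries so that the $j$-th entry is the last one in $c_j\le m/2$ forms, where $\sum_jc_j\le q$. Choose the entries uniformly at random in this order. Each form vanishes for exactly one value of its last entry. Since $1-u\ge4^{-u}$ for $0\le u\le1/2$, no form vanishes with probability at least
$$\prod_j(1-c_j/m)\ge4^{-q/m}\ge m^{-2}.$$

So $m^4$ independent tables all fail on a given set with probability at most $\exp(-m^2)$. There are only $\exp(O(m\log^2m))$ sets, and a union bound finishes the proof. ∎

**Theorem 5.** *Fix $c$, let $n$ be large, and let $1\le h\le2^n$. There is a context $K$ with $(hn)^{O(1)}$ states and hidden width at most $h$ in which every deterministic learner with system hypotheses of at most $(|K|n)^c$ states needs $\Omega(hn^2\log n)$ queries. For $h=1$, the network is a serial composition.*

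*Proof.* Let $n'=\lfloor n/40\rfloor$, $\Gamma=\mathbb Z_{n'}\times\mathbb Z_h$, and $m=n'h$. Apply Lemma 2 with $W=\mathbb Z_{n'}\times\{0,1\}$. Its components are an accumulator and a flag, both initially 0, and $F$ consists of the values whose flag is set. Then $d=\Theta(n\log n)$.

Divide $z$ into $\lfloor d/\kappa\rfloor$ *fields* of $\kappa=\lceil4\log m\rceil$ bits. Since $\kappa=O(n)$, there are $\Omega(d/\log m)$ fields. Each field value $\zeta$ names a table $\tau_\zeta$ from Lemma 6, and every table in the list has a name.

The context has a control state and a counter modulo $h$. From its input it reads, in binary, a field number $j$ and then numbers $x_1,\dots,x_t,y_1,\dots,y_t\in[m]$. Values out of range are replaced by 1. It reads one bit per no-op that it sends to $B$, and it ignores all other input letters.

After reading $x_i$, it sends a program that does the following for each of the $2^\kappa$ values $\zeta$. Write $\tau_\zeta(i,x_i)=(\alpha,\alpha')$ with $0\le\alpha'<h$.

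1. Set the flag iff field $j$ equals $\zeta$.
2. If the flag is set, add $\alpha$ to the accumulator.
3. Execute *emit* $\alpha'$ times.

The context adds the outputs of $B$ to its counter, and then forgets $x_i$. It treats $y_i$ in the same way, with $-\tau_\zeta(i,y_i)$. At the end, it sets the flag iff the accumulator is 0, and sends *emit*. In the last step of this word, it outputs 1 iff $B$ outputs 1 and the counter is 0. All its other outputs are 0, and afterwards it sends only zeros.

Thus $K[B_z]$ outputs a 1 on $(j,x,y)$ iff the table named by field $j$ does not split $(x,y)$. The control state depends only on the external input, so the hidden width is at most $h$. For $h=1$, step 3 is empty, and $K$ may simply forward the outputs of $B$. Moreover, $|K|\le t\,m^{O(1)}$ with an exponent independent of $t$. We can therefore fix a constant $t$ with $m^t>(|K|n)^c$ for large $n$.

The adversary records pairs for each field, and calls a field *open* while it has fewer than $q$ pairs. It answers a query $(j,x,y)$ for an open field with 1 iff $x=y$, and records the pair if $x\ne y$. When a field reaches $q$ pairs, the adversary fixes a table that splits them all and uses it from then on. Incomplete queries are answered with zeros. By Lemma 6, all answers remain consistent with some $z$.

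Consider an equivalence query $H$ while some field $j$ is open. Since $|H|<m^t$, the machine $H$ is in the same state after the inputs for $(j,x)$ and $(j,x')$, for some $x\ne x'$. The control state of $K$ is also the same after both. Hence $H$ gives the same final output on $(j,x,x)$ and $(j,x',x)$. One of these inputs is a counterexample under the adversary's rule. The adversary returns it and treats it as an output query.

The learner cannot stop while a field is open. To see this, take a table that splits the recorded pairs of that field. Since $m^t>m$, it fails to split some pair of distinct vectors. By Lemma 6, another table splits both the recorded pairs and this pair. So two inequivalent systems are consistent with all answers.

Each query records at most one pair. Closing all fields therefore takes $\Omega(qd/\log m)=\Omega(md)=\Omega(hn^2\log n)$ queries. ∎

## 6 Related work

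The gray-box problem and the notion of right-equivalence are due to Abel and Reineke [1]. Treating the system as a black box costs $O(|K|^2n^2+|K|n\log\lambda)$ output queries for a fixed alphabet [22]. Kruger, Junges, and Rot [14] also exploit a known input language. In their setting, excluded inputs produce an error output, so they leave no freedom for merging states.

Larrauri and Bloem [15] proved that minimizing the right machine of a serial composition is NP-hard. They also showed that a small system may require an exponentially large right machine. Our decoys are systems of this kind, with the additional property that almost all members of a family of small right machines imitate them on each input. Their work on conformance testing [16] compares words that reach the same state of the known machine. Lemma 5 uses an averaged form of this comparison.

Learning from incomplete teachers was developed by Pena and Oliveira [21], Grinchtein et al. [9], Leucker and Neider [18], Moeller et al. [20], and Laumen et al. [17]. The last of these papers states that polynomial query complexity is open even for regular languages. We know of no earlier superpolynomial lower bound in terms of the sizes of their DFAs. Chen et al. [7] learn both languages with polynomially many queries by using the stronger containment queries. Theorem 3 shows that validity queries cannot replace these.

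Several of our tools are standard. Lemma 1 follows Angluin [3], Hegedüs [10], and Hellerstein et al. [11]. One round of our game is the index problem of one-way communication [13]. Lemma 3 builds a zero-error list-decodable code in the sense of Elias [8], and the fingerprints of Section 5.3 are tabulation hashing [5]. Algorithm 1 is a halving algorithm [19] that first uses output queries to make the vote lopsided, as in Bshouty et al. [4]. Chase and Freitag [6] used a related argument to learn DFAs without a context in $O(n^3\log n)$ queries. The new ingredients here are the decoys and their programmable realization, the bound in terms of hidden width, and its matching lower bound.

## 7 Discussion and future work

In the worst case, knowing $A$ gives a learner with small component hypotheses essentially no advantage over enumeration. With system hypotheses, the same knowledge removes the dependence on $|A|$ from the number of queries. A minimum-size component can be returned in both cases. The exponential cost comes from requiring a small component for every intermediate hypothesis.

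Our hard instances are specially constructed, so they do not conflict with the good experimental results in [1]. It would be useful to characterize the fixed machines $A$ for which minimum-size candidates permit polynomially many queries.

Algorithm 1 is economical in queries but not in time. Because of the NP-hardness result in [15], a polynomial-time learner of minimum-size components would imply P = NP. We leave open whether a SAT-based implementation that samples from $V$ is practical, and whether Theorem 5 extends to randomized learners.
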